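# Convexity-Preserving Transformations in Generalized Semi-Infinite Programming: Sharp Dimension Bounds and Semialgebraic Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized semi-infinite problems (GSIP) are considered whose compact index sets are defined by concave $C^2$-constraints satisfying the Slater condition, with $x$ in a compact subset of $\mathbb R^n$. It is investigated how regular a transformation into a standard problem (SIP) can be if it is linear in the new index, so that lower level convexity is kept. For an explicit quadratic example, the least index dimension that allows Hölder exponent $\beta<1$ in $x$ is shown to be $n/(1-\beta)+O(1)$. No finite dimension allows Lipschitz continuity. The same law is proved for one-parameter problems whose only violation of linear independence is a fold. Every semialgebraic family of nonempty compact convex sets is shown to have a semialgebraic linear transformation. However, for a two-parameter family of polygons, no semialgebraic linear transformation is continuous.

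**Keywords:** Semi-infinite programming, convex lower level, Hölder continuity, projections of convex sets

**Mathematics Subject Classification 2020:** 90C34, 90C31, 52A20, 14P10

## 1 Introduction

The subject of this paper is the problem

$$\text{GSIP:}\quad \min_{x\in K} f(x)\quad\text{s.t.}\quad g(x,y)\ge0\ \text{ for all } y\in Y(x)=\{y\in\mathbb R^r\mid v_l(x,y)\ge 0,\ l\in L\},$$

where $K\subset\mathbb R^n$ is nonempty and compact and $L$ is finite. Our main assumption is a smooth version of the hypotheses of Still [13, Lemma 1].

**A$_c$:** *The functions $v_l$ belong to $C^2(\mathbb R^n\times\mathbb R^r)$. For every $x\in K$ they are concave in $y$, some $y$ satisfies $v_l(x,y)>0$ for all $l$, and $Y(x)$ lies in a fixed compact set $C_0$.*

Let $\Gamma=\{(x,y)\mid x\in K,\ y\in Y(x)\}$ and $L_0(x,y)=\{l\mid v_l(x,y)=0\}$. Under A$_c$ the Mangasarian–Fromovitz constraint qualification (MFCQ) holds on $\Gamma$: some vector $\xi$ satisfies $D_yv_l\,\xi>0$ for all $l\in L_0$. Linear independence of these gradients (LICQ) may fail, and we write $\Gamma_0$ for the compact subset of $\Gamma$ where it does.

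In [13, Theorem 3b], GSIP is transformed under MFCQ into a SIP with Lipschitz constraints. For convex index sets, [13, Theorem 4] gives a global substitution $y=c(x)+\tau r(x,b)b$. Lipschitz parametrizations of convex-valued maps can also be found in [2, Chapter 9]. These substitutions are nonlinear in the new index. They may therefore destroy the convexity of the lower level problem, on which methods such as [12] depend. This difficulty motivates the algorithm in [11]. Similar substitutions are used in robust optimization [14].

We ask how much of the transformation theory of [13] survives if convexity has to be kept. A *linear transformation of dimension $N$* consists of a compact convex set $Z\subset\mathbb R^N$ and a map $T:K\to\mathbb R^{r\times N}$ with

$$Y(x)=T(x)Z\qquad\text{for all }x\in K.\tag{1}$$

It turns GSIP into the SIP with constraints $g(x,T(x)z)\ge0$, $z\in Z$. Convexity, concavity or linearity in $y$ passes to $z$. For $0<\beta\le1$ we put

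$$N(\beta)=\inf\{N\mid \text{(1) holds with some $Z\subset\mathbb R^N$ and some $\beta$-Hölder continuous $T$}\},$$

with $\inf\emptyset=\infty$. This function is nondecreasing. Our main result is that, for a convex quadratic example satisfying A$_c$,

$$\frac n{1-\beta}-2n\ \le\ N(\beta)\ \le\ \frac n{1-\beta}+C_n,\qquad 0<\beta<1.\tag{2}$$

Thus the Lipschitz regularity of [13] cannot be combined with linearity, and the cost of approaching it is determined up to an additive constant. We know of no earlier bounds relating the regularity of $T$ to the dimension of $Z$.

Section 2 contains the examples. Lower bounds are proved in Section 3 and upper bounds in Section 4. Section 5 treats semialgebraic families, for which $T$ and $Z$ can always be chosen semialgebraic. Under A$_c$, such a $T$ can also be made continuous if $K$ is an interval, but in general not if $n=2$.

Norms are Euclidean unless indicated. The letter $C$ denotes constants that may change from line to line.

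## 2 Examples

We first explain why (1) is the natural notion.

**Example 1** *(Design centering)* Suppose $Y(x)$ has to lie in a polytope, as in a special case of [13, (5)]. The constraints are $a_i^Ty-b_i(x)\ge0$, where the $a_i$ span $\mathbb R^r$ positively. Let $y=\Phi(x,z)$ map a compact convex set $Z$ onto $Y(x)$ and keep all these constraints convex in $z$. Then every linear functional of $\Phi(x,\cdot)$ is convex, so $\Phi(x,\cdot)$ is affine.

Passing to the affine hull of $Z$ and adding a coordinate equal to $1$ gives (1). The matrix $T(x)$ depends linearly on finitely many values $\Phi(x,z)$. It therefore inherits the regularity of $\Phi$ in $x$.

**Example 2** *(Quadratic constraints)* Let $K=[0,1]^n$ and

$$Y(x)=\{(y_0,\dots,y_n)\mid 0\le y_0\le1,\ \ y_i^2\le y_0+x_i,\ i=1,\dots,n\}.$$

A$_c$ holds, and $\Gamma$ is even convex. LICQ can fail only where $y_0=0$, and there $(1,0,\dots,0)$ is an MFCQ-vector. This is the example in (2).

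**Example 3** *(Linear constraints)* Let $K=[0,1]^2$ and

$$Y(x)=\{(y_0,y_1)\mid 0\le y_0\le2,\ \ 0\le y_1\le1,\ \ y_0\ge x_1-x_2y_1\}.$$

Again A$_c$ holds. For $0<x_1<x_2$ the polygon $Y(x)$ has the vertex $(0,x_1/x_2)$.

## 3 Lower bounds for the dimension

Bessaga [3] and Klee [6] used dimension counts to study Mazur's question whether one convex body can have all symmetric planar convex bodies among its sections. They count the parameters of the family. Our families have only $n$ parameters, so we count instead the points of $Z$ that are needed to follow a fast-moving vertex.

Apart from Example 2, we treat the following tangency. It is of the kind that occurs in generic one-parameter families (cf. [5]).

**A$_{\rm fold}$:** *At some $(\bar x,\bar y)\in\Gamma$ with $\bar x\in\operatorname{int}K$ the following holds, where $L_0=L_0(\bar x,\bar y)$.*

1. *The full gradients $Dv_l$, $l\in L_0$, are linearly independent.*
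2. *There are numbers $\mu_l$ and a vector $\eta\in\mathbb R^r$ such that*
$$\sum_{l\in L_0}\mu_lD_yv_l=0,\qquad D_yv_l\,\eta=0\ \ (l\in L_0),\qquad \kappa:=\sum_{l\in L_0}\mu_l\,\eta^TD_y^2v_l\,\eta\ne0 .$$

**Theorem 1** *Let $0<\beta<1$.*

a. *In Example 2 we have $N(\beta)\ge n/(1-\beta)-2n$.*

b. *Under A$_c$ and A$_{\rm fold}$ we have $N(\beta)\ge 1/(1-\beta)-2$.*

*In both cases $N(1)=\infty$.*

**Proof.** We may assume $\beta>1/2$. Let (1) hold with a $\beta$-Hölder map $T$, and scale $Z$ into the unit ball. Suppose that, for some $c>0$ and all small $\theta>0$, the set $Z$ contains at least $c\,\theta^{-a}$ points with mutual distances at least $\theta$. Then $N\ge a$, by comparison of volumes. We construct such points.

a. Choose $H>0$ with $\|T(x)-T(x')\|\le H|x-x'|_\infty^\beta$. For $x\in[0,\theta^2]^n$ choose $z_x\in Z$ with
$$T(x)z_x=(0,\sqrt{x_1},\dots,\sqrt{x_n}).$$
Take two points $x,x'$ of this cube, ordered so that $\Delta:=|x-x'|_\infty=x_i-x_i'>0$ for some $i$. The point $y=T(x')z_x$ belongs to $Y(x')$, and $|y_i-\sqrt{x_i}|\le H\Delta^\beta$. Hence
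$$y_0\ge y_i^2-x_i'\ge\Delta-2\theta H\Delta^\beta .$$
The zeroth component of $(T(x')-T(x))(z_x-z_{x'})$ equals $y_0+(T(x)z_{x'})_0$, which is at least $y_0$. Consequently
$$|z_x-z_{x'}|\ge\Delta^{1-\beta}/H-2\theta .$$
The right side is at least $\theta$ if $\Delta\ge(3H\theta)^{1/(1-\beta)}$. A grid of this mesh in $[0,\theta^2]^n$ has at least $c\,\theta^{\,2n-n/(1-\beta)}$ points.

b. Near $(\bar x,\bar y)$ the equations $v_l=0$, $l\in L_0$, define a $C^2$-manifold with tangent vector $(0,\eta)$. Choose a $C^2$-curve $(x(u),y(u))$ in it which passes through $(\bar x,\bar y)$ with this velocity at $u=0$. For small $u$ the curve lies in $\Gamma$. Put
$$a_l(u)=D_yv_l(x(u),y(u)),\qquad m(u)=\sum_{l\in L_0}\mu_la_l(u).$$
Then $m(0)=0$ and $m'(0)\eta=\kappa$.

Let $0<\theta\le\varepsilon$ with $\varepsilon$ small. Take distinct $u,u'\in[\theta,(1+\varepsilon)\theta]$, put $h=|u-u'|$, and let $(x,y)$, $(x',y')$ be the corresponding points of the curve. The constants $C$ and $H$ below do not depend on $\varepsilon$ or $\theta$. Since $|x-x'|\le C\theta h$, we have $\|T(x)-T(x')\|\le H(\theta h)^\beta$. This is at most $\varepsilon h$ provided that
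$$h\ge h_0:=(H\theta^\beta/\varepsilon)^{1/(1-\beta)},$$
which we now assume.

Choose $z,z'\in Z$ with $T(x)z=y$ and $T(x')z'=y'$. Put $\delta=|z-z'|$, $\xi=T(x')z-y'$ and $\xi'=T(x)z'-y$. Then
$$\xi=(u-u')\eta+O(\varepsilon h),\qquad |\xi+\xi'|=|(T(x')-T(x))(z-z')|\le\varepsilon h\delta .$$
Since $y'+\xi\in Y(x')$ and $y+\xi'\in Y(x)$, concavity gives $a_l(u')\xi\ge0$ and $a_l(u)\xi'\ge0$ for $l\in L_0$. Therefore
$$0\le a_l(u')\xi\le a_l(u)(\xi+\xi')+(a_l(u')-a_l(u))\xi\le C(\varepsilon h\delta+h^2).$$
As $h\le\varepsilon\theta$, it follows that $|m(u')\xi|\le C\varepsilon h(\delta+\theta)$.

On the other hand, for small $\varepsilon$,
$$|m(u')\xi|\ge h|m(u')\eta|-C\theta\varepsilon h\ge|\kappa|\theta h/2 .$$
For a sufficiently small fixed $\varepsilon$ the two estimates imply $\delta\ge\theta$. A grid of mesh $h_0$ in $[\theta,(1+\varepsilon)\theta]$ has at least $c\,\theta^{\,2-1/(1-\beta)}$ points, which proves b.

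The last assertion follows by letting $\beta\to1$. □

## 4 Hölder continuous transformation of GSIP into SIP

We now show that the leading terms in Theorem 1 cannot be improved. A *selection* is a map $\hat y$ with $\hat y(x)\in Y(x)$ for all $x$.

**Lemma 1** *Let $Y(x)\subset\mathbb R^r$, $x\in X$, be nonempty, compact and convex. Let $F$ be an $N$-dimensional linear space of maps $X\to\mathbb R^r$ which contains a selection through every point of the graph of $Y$. Then (1) holds on $X$ if the columns of $T$ form a basis of $F$ and*
$$Z=\{z\in\mathbb R^N\mid T(x)z\in Y(x)\text{ for all }x\in X\}.$$

**Proof.** The set $Z$ is closed and convex, and $T(x)Z=Y(x)$ by assumption. Finitely many of the matrices $T(x)$ have trivial common kernel, so $Z$ is bounded. □

Approximate selections will be corrected by moving them towards an inner point. Let $V$ be concave with $V(c)\ge\sigma>0$ and $V(u)\ge-B$. For $q\in[0,1]$ and an integer $m\ge1$ we have $1-(1-q)^m\ge\max\{q,\,mq(1-q)^m\}$. Hence

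$$V\big(c+(1-q)^m(u-c)\big)\ \ge\ \frac{\sigma q}2+(1-q)^m\Big(\frac{m\sigma q}2-B\Big).\tag{3}$$

The main task is to find a small space of $\beta$-Hölder functions that contains a function with a cusp at any prescribed point. We first handle a finite range of scales, spending only one coordinate on each scale.

**Lemma 2** *For every integer $k\ge1$ there is a constant $C_k$ with the following property. Let $\lambda\ge16$ be an integer and $\Lambda=\lambda^k$. Then there are maps $w,b:\mathbb R\to\mathbb R^{k+3}$ with*
$$|w|,\ |b|,\ \operatorname{Lip}w\le C_k,\qquad \operatorname{Lip}b\le C_k\Lambda,$$
*such that $B(\bar t,t):=b(\bar t)^T(w(t)-w(\bar t))$ is nonnegative for all $\bar t,t$ and*
$$B(\bar t,t)\ge\frac{|t-\bar t|}{8\lambda}\qquad\text{if }\ \frac1{2\Lambda}\le|t-\bar t|\le\frac12 .$$

**Proof.** Put $\varphi_0(t)=\operatorname{dist}(t,\frac12+2\mathbb Z)$ and $\Theta_0=\{\frac12\}$. For $1\le j\le k+1$ put
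$$\varphi_j(t)=\operatorname{dist}(t,2\lambda^{1-j}\mathbb Z),\qquad\Theta_j=\{i\lambda^{-j}\mid i=1,\dots,\lambda-1\}.$$
Let $\varepsilon=1/(32\Lambda)$. Define the convex $C^1$-function $h$ by $h(s)=|s|$ for $|s|\ge\varepsilon$ and $h(s)=(s^2+\varepsilon^2)/(2\varepsilon)$ otherwise. With $\Psi_j(s)=\lambda^{-1}\sum_{\theta\in\Theta_j}h(s-\theta)$ we set
$$w=\Big(\varphi_0,\dots,\varphi_{k+1},\sum_j\Psi_j\circ\varphi_j\Big),\qquad b=\big(-\Psi_0'\circ\varphi_0,\dots,-\Psi_{k+1}'\circ\varphi_{k+1},1\big).$$
The bounds on $w$ and $b$ follow from $|h'|\le1$ and $\operatorname{Lip}h'=32\Lambda$.

The number $\lambda B(\bar t,t)$ is the sum, over all $j$ and $\theta\in\Theta_j$, of the nonnegative terms
$$h(s)-h(\bar s)-h'(\bar s)(s-\bar s),\qquad s=\varphi_j(t)-\theta,\quad\bar s=\varphi_j(\bar t)-\theta .$$
Let $\Delta=|t-\bar t|\in[1/(2\Lambda),1/2]$. It suffices to find one term in which $s$ and $\bar s$ have opposite signs and moduli at least $\Delta/16$. Since $\Delta/16\ge\varepsilon$, that term equals $2|s|\ge\Delta/8$.

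Let $(m_1,m_2,m_3,m_4)=(0,1,3,7)$. Let $I_i$ be the closed interval between $\bar t$ and $t$, shortened by $m_i\Delta/16$ at each end. Let $j_i$ be the least $j\ge0$ for which $I_i$ meets $\lambda^{-j}\mathbb Z$. As $I_4$ has length $\Delta/8\ge\lambda^{-k-1}$, we have $j_1\le j_2\le j_3\le j_4\le k+1$.

If $j_1<j_2$, then $I_1$ contains two points of $\lambda^{-j_2}\mathbb Z$. In that case $\lambda^{-j_2}\le\Delta$, and so $j_4\le j_2+1$. Hence in every case $j_i=j_{i+1}=:j$ for some $i\le3$.

Take $\tau\in I_{i+1}\cap\lambda^{-j}\mathbb Z$. Then $\theta:=\varphi_j(\tau)\in\Theta_j$, and $\varphi_j$ is affine with slope $\pm1$ on $I_i$. For $j\ge1$ both facts hold because $I_i$ misses $\lambda^{1-j}\mathbb Z$. For $j=0$ they hold because $\tau\in\mathbb Z$ and $\Delta\le1/2$.

At the two ends of $I_i$, the function $\varphi_j-\theta$ therefore has opposite signs and moduli at least $(m_{i+1}-m_i)\Delta/16$. On the way to $\bar t$ or $t$ it changes by at most $m_i\Delta/16$. Since $m_{i+1}-2m_i=1$, this is the required term. □

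Next we superpose rescaled copies of $w$, as in Assouad's construction [1]. The correction $\psi$ below is modelled on the iterated integrals of rough path theory (cf. [8]).

**Lemma 3** *Let $3/4\le\beta<1$. There are $\alpha\in(0,1)$, a constant $C$, and a linear space $P$ of $\beta$-Hölder functions on $\mathbb R$ with*
$$\dim P\le\frac1{1-\beta}+14,$$
*such that for every $\bar t\in\mathbb R$ some $p_{\bar t}\in P$ satisfies*
$$p_{\bar t}(\bar t)=0,\qquad|p_{\bar t}|\le C,\qquad p_{\bar t}(t)\ge|t-\bar t|^\alpha\ \text{ for }|t-\bar t|\le1/2 .$$

**Proof.** Let $k=\lfloor1/(3(1-\beta))\rfloor+1$. Choose $\gamma\in(0,1-\beta)$ so close to $1-\beta$ that $\alpha=\beta+\gamma$ satisfies $k(3\gamma-1+\alpha)>1$. We also have $2-3\beta-\alpha<-1$. With $\Lambda=\lambda^k$ it follows that

$$\Lambda^{1-\alpha}\big(\Lambda^{-3\gamma}+\Lambda^{1-3\beta}\big)=o(1/\lambda)\qquad(\lambda\to\infty).\tag{4}$$

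For $j\ge0$ put $e_j(t)=\Lambda^{-\beta j}w(\Lambda^jt)$ and $a_j(t)=\Lambda^{-\gamma j}b(\Lambda^jt)$. All double sums below run over pairs with $i\equiv j\pmod 3$. Let $P$ be spanned by the constant $1$, the components of the three maps $\sum_{j\equiv\nu\ (\mathrm{mod}\ 3)}e_j$, $\nu=0,1,2$, and
$$\psi=\sum_{i<j}a_i^Te_j .$$
Then $\dim P\le3(k+3)+2\le1/(1-\beta)+14$. In each series the part belonging to a fixed $j$ is $O(\Lambda^{-\beta j})$ and has Lipschitz constant $O(\Lambda^{(1-\beta)j})$. Splitting the series where $\Lambda^j|t-t'|$ passes $1$ shows that its sum is $\beta$-Hölder.

The function
$$p(t)=\sum_{i,j}a_i(\bar t)^T\big(e_j(t)-e_j(\bar t)\big)-\psi(t)+\psi(\bar t)$$
belongs to $P$, vanishes at $\bar t$, and is bounded uniformly in $\bar t$. Rearranging gives
$$p(t)=\sum_j\Lambda^{-\alpha j}B(\Lambda^j\bar t,\Lambda^jt)+\sum_{i>j}a_i(\bar t)^T\big(e_j(t)-e_j(\bar t)\big)-\sum_{i<j}\big(a_i(t)-a_i(\bar t)\big)^Te_j(t).$$

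Let $0<\Delta=|t-\bar t|\le1/2$ and $S=\sum_j\Lambda^{-\alpha j}\min\{1,\Lambda^j\Delta\}$. In the last two sums $|i-j|\ge3$. For large $\lambda$ their moduli are therefore at most $C\Lambda^{-3\gamma}S$ and $C\Lambda^{1-3\beta}S$, respectively, with $C$ depending only on $k$.

Choose $j\ge0$ with $1/(2\Lambda)\le\Lambda^j\Delta\le1/2$ and put $R=\Lambda^{(1-\alpha)j}\Delta$. By Lemma 2 the first sum is at least $R/(8\lambda)$. For large $\lambda$,
$$S\le2R+2\Lambda^{-\alpha(j+1)}\le6\Lambda^{1-\alpha}R .$$
By (4) we can fix $\lambda$, independently of $\bar t$ and $t$, such that
$$p(t)\ge\frac R{16\lambda}\ge\frac{(2\Lambda)^{\alpha-1}}{16\lambda}\,\Delta^\alpha .$$
A fixed multiple of $p$ has the required properties. □

**Theorem 2** *Let A$_c$ hold. Let $\mathcal D$ be an $s$-dimensional linear space of polynomial maps $\mathbb R^n\to\mathbb R^r$ such that, for every $(\bar x,\bar y)\in\Gamma_0$, some $d\in\mathcal D$ gives an MFCQ-vector $d(\bar x)$ at $(\bar x,\bar y)$. Then there is a constant $C$, independent of $\beta$, with*
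$$N(\beta)\le\frac{ns}{1-\beta}+C\qquad\text{for all }0<\beta<1 .$$
*The constant maps always qualify, so one can take $s\le r$.*

**Proof.** By monotonicity and scaling we may assume $\beta\ge3/4$ and $\operatorname{diam}K\le1/2$. The function $V=\min_lv_l$ is concave in $y$ for $x\in K$ and Lipschitz on bounded sets. We join Slater points by a partition of unity and approximate the result by a polynomial map $c$. This gives $V(x,c(x))\ge\sigma>0$ on $K$.

At a point of $\Gamma_0$, a small positive multiple of an MFCQ-vector leads to a Slater point. By compactness, after decreasing $\sigma$, there is a finite set $\mathcal D_0\subset\mathcal D$ such that $\Gamma_0$ lies in the relatively open set
$$U=\{(\bar x,\bar y)\in\Gamma\mid V(\bar x,\bar y+d(\bar x))>2\sigma\text{ for some }d\in\mathcal D_0\}.$$
We construct a selection through each $(\bar x,\bar y)\in\Gamma$, writing $\Delta=|x-\bar x|$.

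*Step 1: points outside $U$.* LICQ holds on the compact set $\Gamma\setminus U$. A finite covering gives $\varepsilon>0$ and uniformly bounded matrices $A=A(\bar x,\bar y)$ such that, for each $l$, either $v_l\ge\varepsilon$ or $D_xv_l+D_yv_lA=0$ at $(\bar x,\bar y)$.

Put $u(x)=\bar y+A(x-\bar x)$. Taylor's formula and the inequality $\varepsilon-C\Delta\ge-C^2\Delta^2/(4\varepsilon)$ give $V(x,u(x))\ge-C\Delta^2$. Now (3), with $q=\Delta^2$ and a large fixed exponent, yields a polynomial selection of bounded degree through $(\bar x,\bar y)$.

*Step 2: points of $U$, choices independent of $\beta$.* By Assouad's theorem [1], the metric space $(K,|x-x'|^{1/2})$ has a bi-Lipschitz embedding $E_0$ into some $\mathbb R^{k_0}$. After scaling, there is $\kappa_0>0$ with
$$2\kappa_0\Delta\le|E_0(x)-E_0(\bar x)|^2\le\Delta .$$
Let $M_0\ge1$ bound all $|d(x)|$ with $d\in\mathcal D_0$, $x\in K$. Let $M>0$ be a Lipschitz constant of $V$ for $x\in K$ and $y$ within distance $M_0$ of the convex hull of $C_0\cup c(K)$. Fix an integer $m\ge2M/(\sigma\kappa_0)$.

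For $(\bar x,\bar y)\in U$, with corresponding $d\in\mathcal D_0$, and for $q\in[0,1]$, put
$$y^*(x,q)=c(x)+(1-q)^m(\bar y-c(x)).$$
Since $V(x,\bar y)\ge-M\Delta$, inequality (3) gives

$$V(x,y^*)\ge-M\Delta\ \text{ always},\qquad V(x,y^*)\ge\sigma\kappa_0\Delta/2\ \text{ if }q\ge\kappa_0\Delta.\tag{5}$$

By uniform continuity there is $\rho\in(0,1/2)$, the same for all points of $U$, such that

$$V(x,y^*+d(x))\ge\sigma\qquad\text{if }\Delta\le\rho,\ q\le2\rho.\tag{6}$$

*Step 3: points of $U$, choices depending on $\beta$.* With the functions of Lemma 3 put $p(x)=\varepsilon_1\sum_{i=1}^np_{\bar x_i}(x_i)$. Fix $\varepsilon_1>0$ so small that, for all $x,\bar x\in K$,
$$\varepsilon_1\Delta^\alpha\le p(x)\le\min\{1,\ \sigma\kappa_0\rho/(2MM_0)\}.$$
As $\alpha<1$, there is $\Delta_0\in(0,\rho]$ such that $\sigma p(x)\ge M\Delta$ for $\Delta\le\Delta_0$.

Choose a polynomial map $E$ so close to $E_0$ that $q(x)=|E(x)-E(\bar x)|^2$ satisfies, for all $x,\bar x\in K$,
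$$q(x)\le\Delta+\rho,\qquad q(x)\ge\kappa_0\Delta\ \text{ if }\Delta\ge\Delta_0 .$$
We claim that
$$\hat y(x)=y^*(x,q(x))+p(x)d(x)$$
is a selection. Clearly $\hat y(\bar x)=\bar y$.

For $\Delta\le\rho$, concavity and (6) give $V(x,\hat y)\ge(1-p)V(x,y^*)+p\sigma$. This is nonnegative by the first part of (5) if $\Delta\le\Delta_0$, and by the second part otherwise. For $\Delta>\rho$ we have $V(x,\hat y)\ge\sigma\kappa_0\rho/2-MM_0\,p\ge0$. The claim is proved.

*Step 4: the dimension.* The maps $y^*(x,q(x))$ lie in the span of the products of $c(x)$, or of a constant vector, with a polynomial of degree at most $2m$ in $E(x)$. Although $E$ depends on $\beta$, this span has dimension at most $(r+1)\binom{2m+k_0}{k_0}$. The selections of Step 1 lie in a fixed finite-dimensional space. The maps $p(x)d(x)$ lie in a space of dimension at most $ns\dim P$. All three spaces consist of $\beta$-Hölder maps, so Lemma 1 completes the proof. □

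**Corollary 1**

a. *In Example 2 the bounds (2) hold. Hence the supremum of the Hölder exponents attainable in dimension $N$ is $1-n/N+O(N^{-2})$ as $N\to\infty$.*

b. *Let $n=1$, and let A$_c$ and A$_{\rm fold}$ hold. If $\Gamma_0$ consists of finitely many points with distinct $x$-coordinates, then $N(\beta)=1/(1-\beta)+O(1)$.*

**Proof.** Combine Theorem 1 with Theorem 2 for $s=1$. In a, take $d=(1,0,\dots,0)$. In b, let $d$ interpolate MFCQ-vectors at the points of $\Gamma_0$. □

**Remark 1** The obstruction is stable. Take Example 2 with $n=1$ on $K=[-\frac12,1]$, and write $v_1=y_0$, $v_2=y_0+x-y_1^2$. Then $\Gamma_0$ consists of the origin, where A$_{\rm fold}$ holds with $\mu=(1,-1)$ and $\eta=(0,1)$. The origin is a regular solution of
$$v_1=v_2=\det(D_yv_1,D_yv_2)=0 .$$
Corollary 1b therefore applies to all sufficiently $C^2$-small perturbations that keep A$_c$.

**Remark 2** In Theorem 2 the set $Z$ is described by infinitely many convex constraints, and the Hölder constant of $T$ is not controlled. We do not know whether the factor $s$ is optimal when $s\ge2$.

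## 5 Semialgebraic transformations

The maps of Section 4 are built from lacunary series. For polynomial data one would prefer $T$ and $Z$ to have finite algebraic descriptions. We show that this is always possible, but sometimes only at the expense of continuity.

We use the preparation theorem of Parusiński [10] and Lion–Rolin [7]. Its semialgebraic version is the case of algebraic power series in [9]. Our use of it is in the spirit of the uniform parametrizations in [4].

**Preparation theorem.** *Let $S\subset\mathbb R^n\times[0,1]$ and $\Psi:S\to\mathbb R^r$ be semialgebraic. Then $S$ is a finite union of semialgebraic pieces of two kinds. A piece of the first kind is the graph of a function of $x$. A piece of the second kind is given, over its projection, by*
$$t=\theta(x)\pm\tau,\qquad 0\le\tau_0(x)<\tau<\tau_1(x),$$
*with a fixed sign. On such a piece every component of $\Psi$ has the form*
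$$c_3(x)\,\tau^{i/d}\,W\big(c_0(x),\,c_1(x)\tau^{-1/d},\,c_2(x)\tau^{1/d}\big).$$
*Here $d\ge1$ and $i$ are integers, all functions of $x$ are semialgebraic, and $c_0$ is vector-valued. The argument of $W$ is bounded, and $W$ is analytic and has no zeros near the closure of the range of this argument.*

The next lemma says that a semialgebraic family has uniform second order expansions after a suitable change of parameters.

**Lemma 4** *Let $G(x)\subset\mathbb R^r$, $x\in X$, be nonempty and uniformly bounded sets with semialgebraic graph. There are a bounded semialgebraic map $E:X\to\mathbb R^k$ and a constant $C$ with the following property. For every $\bar x\in X$ and $\bar y\in G(\bar x)$ there is a matrix $A$, $\|A\|\le C$, such that for every $x\in X$ some $y\in G(x)$ satisfies*

$$|y-\bar y-A(E(x)-E(\bar x))|\le C|E(x)-E(\bar x)|^2.\tag{7}$$

**Proof.** Write $G(x)=\{\Psi(x,t)\mid(x,t)\in S\}$, where $S\subset X\times[0,1]^p$ is semialgebraic and $\Psi$ is bounded and semialgebraic. This is possible with $p=r$. We use induction on $p$, simultaneously for all $X$ and $r$.

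*The case $p=1$.* It suffices to treat each piece in the preparation theorem. Indeed, suppose the pieces have projections $X_i$ and maps $E_i$. Let $E$ consist of the indicator functions of the $X_i$ and of the maps $E_i$, extended by zero. If $\bar x\in X_i$ and $x\notin X_i$, then $|E(x)-E(\bar x)|\ge1$, and (7) follows from boundedness.

On a graph we take $E=\Psi$ and $A=I$. On a piece of the second kind we may assume, after a further subdivision, that $\tau_0\equiv0$ or that $\tau_0>0$ everywhere. We take a common $d$ for all components and put
$$u=(\tau_0/\tau)^{1/d},\qquad w=(\tau/\tau_1)^{1/d},\qquad\zeta(x)=(\tau_0/\tau_1)^{1/(4d)}\in[0,1).$$
The fibre over $x$ corresponds to the pairs with $uw=\zeta(x)^4$, $0\le u<1$ and $0<w<1$.

All monomials in the prepared form are bounded. For the leading one this holds because $\Psi$ and $1/W$ are bounded. A bounded monomial $c(x)\tau^{i/d}$ equals $\tilde c(x)w^i$ if $i\ge0$, and $\tilde c(x)u^{-i}$ if $i<0$. Here $\tilde c$ is its limit at the corresponding end of the fibre and is therefore bounded. (If $i<0$ and $\tau_0\equiv0$, the monomial vanishes.) After multiplying the functions $W$ by cut-off functions, we obtain
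$$\Psi=H(\hat c(x),u,w),$$
where $\hat c$ is bounded and semialgebraic and $H$ is smooth on the whole space.

Put $E=(\hat c,\zeta)$, and let $\bar y$ correspond to $(\bar u,\bar w)$. If $\zeta\equiv0$, keep $(u,w)$ fixed and apply Taylor's formula. Otherwise we may assume $\bar u\le\bar w$, by symmetry. Then $\bar w=\mu+(1-\mu)\zeta(\bar x)^2$ for some $\mu\in[0,1)$. For $0<\zeta<1$ define
$$w(\zeta)=\mu+(1-\mu)\zeta^2,\qquad u(\zeta)=\zeta^4/w(\zeta).$$
For $\zeta=\zeta(x)$ this pair belongs to the fibre over $x$.

From $w\ge\zeta^2$, $|w'|\le2\zeta$ and $|w''|\le2$ we obtain $|u'|\le6$ and $|u''|\le38$, independently of $\mu$. Taylor's formula for $(\hat c,\zeta)\mapsto H(\hat c,u(\zeta),w(\zeta))$ now gives (7).

*The induction step.* Write $t=(t',t_p)$, and let $S'$ be the projection of $S$ to the variables $(x,t')$. The case $p=1$, with parameter set $S'$, gives a bounded semialgebraic map $E'(x,t')$. Apply the induction hypothesis to the family $\{E'(x,t')\mid(x,t')\in S'\}$, and let $E(x)$ be the resulting map.

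Fix $(\bar x,\bar t)\in S$. For $x\in X$ write $\delta=E(x)-E(\bar x)$. We first find $t'$ with $(x,t')\in S'$ and
$$\delta':=E'(x,t')-E'(\bar x,\bar t')=A''\delta+O(|\delta|^2).$$
We then find $t_p$ with $(x,t)\in S$ and
$$\Psi(x,t)-\Psi(\bar x,\bar t)=A'\delta'+O(|\delta'|^2).$$
The matrices $A',A''$ are uniformly bounded and do not depend on $x$. As $\delta$ is bounded, (7) holds with $A=A'A''$. □

**Theorem 3**

a. *Let $Y(x)\subset\mathbb R^r$, $x\in X$, be nonempty compact convex sets with semialgebraic graph. Then (1) holds on $X$ with a semialgebraic map $T$ and a compact convex semialgebraic set $Z$.*

b. *If moreover $X=K\subset\mathbb R$ is a compact interval and A$_c$ holds, then $T$ can be chosen semialgebraic and continuous.*

c. *In Example 3 there is no linear transformation, of any dimension, for which $T$ is semialgebraic and continuous.*

**Proof.** If the space $F$ in Lemma 1 consists of semialgebraic maps, then $Z$ is semialgebraic by the Tarski–Seidenberg theorem. For a and b it remains to construct $F$.

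a. Partition $X$ according to $j=\dim Y(x)$. It suffices to construct $F$ on each part and to take the direct sum. The case $j=0$ is trivial.

For $j\ge1$, choose semialgebraically a $j$-simplex of maximal volume in $Y(x)$. Let $\Phi_x$ be the affine map that takes a fixed simplex $\Sigma\subset\mathbb R^j$ with barycenter $0$ onto it. The set $G(x)=\Phi_x^{-1}(Y(x))$ contains $\Sigma$. By maximality, its points have barycentric coordinates of modulus at most $1$, so these sets are uniformly bounded.

Let $V(x,\cdot)$ be $1$ minus the gauge function of $G(x)$. It is concave and uniformly Lipschitz, and $V(x,0)=1$. Apply Lemma 4, and scale $E$ so that $q(x)=|E(x)-E(\bar x)|^2\le1$. Then $u(x)=\bar y+A(E(x)-E(\bar x))$ satisfies $V(x,u(x))\ge-Cq(x)$.

By (3) with $c=0$, for a large fixed $m$ the map $(1-q)^mu$ is a selection of $G$ through $(\bar x,\bar y)$. It is a polynomial of degree at most $2m+1$ in $E(x)$. The images of these selections under $\Phi_x$ lie in a finite-dimensional space of semialgebraic maps.

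b. Take $V$ and the polynomial $c$ from the proof of Theorem 2, and apply Lemma 4 to $G=Y$. The map $E$ is continuous outside a finite set $J\subset K$ and has one-sided limits. Hence there is a continuous semialgebraic map $E_1$ on $K$ such that $E-E_1$ is constant on each component of $K\setminus J$. By the Łojasiewicz inequality, $E_1$ is Hölder continuous with some rational exponent $\rho\in(0,1]$. Put
$$E_2(x)=\big(\operatorname{sign}(x-a)\,|x-a|^{\rho/2}\big)_{a\in J},\qquad u(x)=\bar y+A(E_1(x)-E_1(\bar x)).$$

If the closed interval between $x$ and $\bar x$ misses $J$, then (7) gives $V(x,u(x))\ge-C|E_1(x)-E_1(\bar x)|^2$. Otherwise
$$V(x,u(x))\ge-C|x-\bar x|^\rho\ge-C|E_2(x)-E_2(\bar x)|^2 .$$
Now use (3), with $q$ a small fixed multiple of the sum of these two squares. The resulting selections are polynomials of bounded degree in $x$, $E_1(x)$ and $E_2(x)$.

c. Suppose such a transformation exists, and scale $Z$ into the unit ball. For $0<\theta\le1$ put $T_\theta(a)=T(\theta a,\theta)$, $a\in[0,1]$. This map is differentiable at all but finitely many points. Let $\bar a\in(0,1)$ be a point of differentiability.

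Choose $z\in Z$ with $T_\theta(\bar a)z=(0,\bar a)$, and write $T_\theta(a)z=(y_0(a),y_1(a))$. The two functions
$$y_0(a)\qquad\text{and}\qquad y_0(a)-\theta\,(a-y_1(a))$$
are nonnegative and vanish at $\bar a$. Their derivatives vanish there, so $y_1'(\bar a)=1$ and hence $\|T_\theta'(\bar a)\|\ge1$. It follows that the total variations of the entries of $T_\theta$ add up to at least $1$, for every $\theta$.

By cell decomposition, each entry of $T_\theta$ is piecewise monotone, and the number of pieces is bounded independently of $\theta$. Its oscillation tends to $0$ as $\theta\to0$, because $T$ is continuous at the origin. Hence its total variation tends to $0$, a contradiction. □

**Remark 3** Apply Theorem 3a with the coefficients of a system of polynomial inequalities as parameters. For given $r$, $m$ and $d$, this yields one compact convex semialgebraic set $Z$ with the following property. Every nonempty compact convex subset of $\mathbb R^r$ defined by $m$ polynomial inequalities of degree at most $d$ is a linear image of $Z$. By [3] and polarity, no finite-dimensional body has this property for all planar convex bodies.

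**Remark 4** Example 3 has $\beta$-Hölder linear transformations for every $\beta<1$ by Theorem 2, and semialgebraic ones by Theorem 3a. By Theorem 3c none is of both kinds. So the simplification for linear data suggested at the end of [13] has limits, even for polygons with five constraints.
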